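# How Many Must Speak at Once: Sharp Limits on the Joint Identification of Structural Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural role of a latent factor records which observation groups express it, whether the past influences it, and whether it influences the future. Li, Zhang and Zheng (2026) identify all roles under one permutation, provided that these views of the system all reach full rank at a common latent state. We determine how far this requirement can be relaxed. Suppose only that every $r$ views reach full rank together somewhere. With $N$ latents and any number of groups, the roles remain identifiable if $N<2^r$. At $N=2^r+1$, two smooth and equally sparse models can generate the same observations while agreeing on the role of just one latent. Beyond this threshold we find the exact rate of failure: for every fixed $r\ge2$, the worst-case fraction of role entries recovered by a sparsest exact fit is
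$$\tfrac12+\Theta\big(N^{-1/(r-1)}\big).$$
The guarantee follows from a matching theorem for binary tables with equal low-order margins. The examples follow from a construction that realizes any two such tables as observationally equivalent dynamical systems.

## 1 Introduction

The parts of an evolving system are rarely all informative at the same time. Consider a recorded meeting with three participants and four ideas. In one account, each pair of participants shares an idea, and the fourth idea appears only in the recording. In another, all three share one idea and each has a private one. The accounts have no expression pattern in common, yet they look the same to any two participants, who share one idea, hold one each, and miss one. If at most two people speak at a time, it is unclear whether data can separate the accounts. This leads to our question:

<p align="center"><em>How many views must be informative together for structural roles to be identifiable?</em></p>

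Nonlinear latent variable models are not identifiable without further structure (Hyvärinen & Pajunen, 1999), and Jacobian sparsity is one way to supply it. Zheng et al. (2025, 2026a) identify which latents affect which observations, under a span condition and a compatibility condition involving the learned model. Zheng et al. (2026b) start from a representation that is already linearly identified. Li et al. (2026) need neither the compatibility condition nor linear identification, and they identify group expression jointly with incoming and outgoing temporal influence. Their proof reads one permutation from the Jacobian of the latent reparameterization at a state where every view has full rank.

Such a state becomes harder to assume as the number of groups grows, because a silent group loses rank. In their meeting data, all four participants are active in only 2,811 of 14,513 windows. Without a common state, different sets of views are aligned at different states, possibly by different permutations. The difficulty is to decide how much agreement these partial alignments force.

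We make three contributions. **Structurally,** we show that views with a common full-rank state determine a margin of the role table, and that in general nothing else is determined. **For exact recovery,** we reduce the number of simultaneous views from all of them to $\lfloor\log_2N\rfloor+1$, and show that $\lceil\log_2N\rceil$ are necessary. **For approximate recovery,** our main result gives the optimal worst-case accuracy for every fixed order $r\geq2$. It also shows that worst-case accuracy tends to chance exactly when $r=o(\log N)$.

## 2 Preliminaries

This section recalls the model of Li et al. (2026) and defines the weaker variability condition that we study.

**Data-generating process.** A data-generating process (DGP) $\mathcal G$ has latent states $Z_s$ in open subsets of $\mathbb R^N$, with
$$Z_{s,i}=f_i(\mathrm{Pa}(Z_{s,i}),\epsilon_{s,i}),\qquad X_s=g_s(Z_s).$$
The parents are coordinates of $Z_{s-1}$ and define the delayed graph. The noises are independent. The coordinates of $X_s$ are partitioned into known groups. Throughout, $g_s$ is a $C^1$ embedding and the transition densities are positive and $C^2$. The transition cross-Hessian is
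$$M_s(z',z)=\nabla_{z'}\nabla_z^\top\log p(Z_{s+1}=z'\mid Z_s=z).$$
Its $(j,i)$ entry vanishes unless $i$ is a parent of $j$. The graph is *faithful* if no entry belonging to an edge vanishes identically.

**Views and role tables.** Fix an interior time $t$. The set of *views* $\mathcal V$ consists of the groups and two symbols $\mathbb B,\mathbb C$. For a group $k$, let $S_k$ index the coordinates of $Z_t$ in which the derivative of that group is not identically zero. Let $S_{\mathbb B}$ index the coordinates that have a parent, and $S_{\mathbb C}$ those that have a child.

The *role table* is $R_{i,v}=\mathbf 1\{i\in S_v\}$, and its rows are the structural roles. For $F\subseteq\mathcal V$, its *$F$-margin* is the multiset of rows restricted to $F$. Hats denote the corresponding objects of a learned DGP. We use the two accuracy measures of Li et al., each under its best permutation:
$$\mathrm{Joint}=\max_\sigma\frac{\#\{i:\widehat R_{\sigma(i),:}=R_{i,:}\}}{N},\qquad
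\mathrm{Hamming}=\max_\sigma\frac{\#\{(i,v):\widehat R_{\sigma(i),v}=R_{i,v}\}}{N|\mathcal V|}.$$

**Definition 2.1 (Admissible model).** A DGP $\widehat{\mathcal G}$ with the same latent dimension and groups is *admissible* for $\mathcal G$ if it induces the same law of $X_{1:T}$, its embeddings have the same images, and $\sum_v|\widehat S_v|\le\sum_v|S_v|$.

**Definition 2.2 (Co-excitation).** For a state $z$ at time $t$, define subspaces $W_v(z)\subseteq\mathbb R^N$ as follows:

- $W_k(z)$ is spanned by the rows of $J_{g_t}(z)$ in group $k$.
- $W_{\mathbb B}(z)$ is spanned by the columns of $M_{t-1}(z,z')$ over all $z'$.
- $W_{\mathbb C}(z)$ is spanned by the rows of $M_t(z',z)$ over all $z'$.

Each $W_v(z)$ lies in the coordinate subspace $\mathbb R^N_{S_v}$. View $v$ is *excited* at $z$ if the two are equal. A set of views is *co-excited* if its members are excited at a common state. The DGP is *$r$-wise co-excited* if every set of at most $r$ views is co-excited.

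**The existing guarantee.** Theorem 3.5 of Li et al. gives $\mathrm{Joint}=1$ under faithfulness of both graphs, separate sparsity bounds for the groups, $\mathbb B$ and $\mathbb C$, and three variability conditions:

- **(HA)** The set of all groups is co-excited.
- **(HB)** For every $z$, the matrices $M_{t-1}(z,z')$ span all matrices supported on the delayed graph as $z'$ varies.
- **(HC)** For every $z$, the same holds for the matrices $M_t(z',z)$.

Together these imply that all of $\mathcal V$ is co-excited.

## 3 Identifiability Theory and Its Limits

Theorems 3.1 and 3.2 describe what co-excitation identifies. Theorem 3.3 then locates the threshold for exact recovery, and Theorem 3.4 gives the accuracy beyond it. All proofs are in Appendix A.

### 3.1 Identifying margins of the role table

We begin by applying the argument of Li et al. to one set of views at a time.

**Theorem 3.1 (Identifiability of margins).** *Suppose every view of $\mathcal G$ is excited somewhere, and let $\widehat{\mathcal G}$ be admissible. Then $|\widehat S_v|=|S_v|$ for every view $v$, and $R$ and $\widehat R$ have the same $F$-margin for every co-excited set $F$.*

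The proof also shows that the admissible models are precisely the sparsest exact fits. It makes no use of a connected domain or of time-homogeneous mechanisms, and one might hope that these would reveal more. The next result shows that in general they do not.

Let $U=[K]\cup\{\mathbb C\}$ and $a\in\{0,1\}^{n\times U}$. Form $a^+$ by appending a column of ones for a new group $0$, then a column of zeros for $\mathbb B$, and finally a row of ones for a new latent $0$. Group $0$ plays the part of the recording, and latent $0$ will decide who speaks.

**Theorem 3.2 (Every table with the same margins occurs).** *Let $a\in\{0,1\}^{n\times U}$, and let $\Delta$ be any family of subsets covering $U$. There is a time-homogeneous $C^\infty$ DGP $\mathcal G$ on $\mathbb R^{n+1}$ with role table $a^+$ such that:*

*i. The set $F\cup\{0,\mathbb B\}$ is co-excited for every $F\in\Delta$.*

*ii. Up to row order, the role tables of admissible models are exactly the tables $\widehat a^+$ for which $\widehat a$ and $a$ have the same $F$-margin for all $F\in\Delta$. Each is attained by a faithful, time-homogeneous $C^\infty$ model on $\mathbb R^{n+1}$.*

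*iii. $\mathcal G$ is faithful and satisfies (HB). The condition in (HC) holds on a nonempty open set of states, and at every state if the $\mathbb C$ column of $a$ is zero.*

A single observed law thus admits all of these tables at once. The learned coordinates are obtained by rotating $n$ Gaussian latents according to the value of latent $0$, so that a different permutation applies whenever a different set of views is active.

### 3.2 Exact identification of structural roles

We next ask when the margins determine the whole table.

**Theorem 3.3 (Logarithmic threshold).** *Let $r\ge1$. Suppose $\mathcal G$ is $r$-wise co-excited and has fewer than $2^r$ distinct roles, as is the case when $N<2^r$. Then every admissible model has $\mathrm{Joint}=1$.*

*Conversely, for $N=2^r+1$ there are an $r$-wise co-excited DGP and an admissible model with $\mathrm{Joint}=1/N$. Both are smooth and faithful, and they can be chosen in either of two ways:*

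*a. (HB) and (HC) hold.*

*b. (HA) and (HB) hold, and the condition in (HC) holds on a nonempty open set. The group and incoming roles can be aligned exactly, but doing so gives the wrong outgoing role to every latent except one.*

The order needed for all models with at most $N$ latents therefore lies between $\lceil\log_2N\rceil$ and $\lfloor\log_2N\rfloor+1$. These agree unless $N$ is a power of two. For six latents, triples of views suffice however many groups there are, and pairs do not.

Each counterexample weakens just one hypothesis of Li et al. In particular, part (b) with $N=3$ shows that "for every $z$" in (HC) cannot be replaced by "for some $z$". There the group, incoming and outgoing structures are each identifiable, while their correspondence is not.

### 3.3 Approximate identification of structural roles

A model can get almost every role wrong and still get most entries right. To measure this, let $H_r(N)$ be the infimum of Hamming accuracy over all $r$-wise co-excited DGPs with at most $N$ latents and all their admissible models. The number of groups is unrestricted.

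**Theorem 3.4 (Optimal accuracy).** *There is an absolute constant $C$ such that, for all $r,N\ge2$,*
$$\frac14N^{-1/(r-1)}\;\le\;H_r(N)-\frac12\;\le\;C\min\big\{r^2N^{-1/(r-1)},\;N^{-1/(3r)}\big\}.$$
*The upper bound holds already for faithful, time-homogeneous $C^\infty$ models, with a true model satisfying (HB) and (HC).*

For fixed $r$ the bounds match up to a constant. Pairs of views guarantee an advantage of order $N^{-1}$ over guessing, triples $N^{-1/2}$, and quadruples $N^{-1/3}$. When $r$ varies with $N$, we have $H_r(N)\to1/2$ if and only if $r=o(\log N)$. Even a guarantee of 51% accuracy therefore needs the same order of co-excitation as exact recovery, up to a constant factor.

The lower bound rests on a statement about sign vectors. For $x,x'\in\{\pm1\}^L$, write $\langle x,x'\rangle=L^{-1}\sum_vx_vx'_v$.

**Lemma 3.5 (Matching from margins).** *Let $r\ge2$. Suppose the lists $x_1,\dots,x_N$ and $\widehat x_1,\dots,\widehat x_N$ in $\{\pm1\}^L$ have equal margins on every set of at most $r$ coordinates. Then some permutation $\sigma$ satisfies*
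$$\frac1N\sum_i\langle x_i,\widehat x_{\sigma(i)}\rangle\ge\frac12N^{-1/(r-1)}.$$

The common moments define a sequence of couplings between the two lists. If a coupling has small correlation, the entropy of an associated $N\times N$ Gram matrix must increase substantially at the next degree. That entropy cannot exceed $\log N$, so one of the couplings succeeds.

**Discussion.** The examples also bear on the row-wise span condition of Zheng et al. (2025, 2026a,b). After an invertible linear map within each group, the example in Theorem 3.3(a) satisfies that condition, and the learned Jacobian has no more nonzero entries than the true one. Yet their supports differ under every column permutation (Remark A.1). The compatibility or linearity hypothesis in those works therefore cannot simply be dropped.

Our gates are smooth but not analytic, and this is unavoidable. In an analytic model on a connected domain, a minor that is nonzero somewhere is nonzero on a dense open set, so individually excited views are all co-excited. The limits above concern systems whose views can switch off.

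## 4 Conclusion

Joint identification of structural roles requires logarithmically many views to be informative together. With a fixed smaller number $r\ge2$, the guaranteed advantage over chance has order $N^{-1/(r-1)}$. These are worst-case population statements, and the examples use more groups as $N$ grows. We have not settled the boundary case $N=2^r$ of Theorem 3.3 or the optimal dependence on $r$ of the constants in Theorem 3.4.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $h_s=\widehat g_s^{-1}\circ g_s$, and let $D_s$ be the Jacobian of $h_s^{-1}$ at the corresponding learned state. The chain rule gives $J_{\widehat g_t}=J_{g_t}D_t$. Equality of the observed laws gives
$$\widehat p(\widehat z'\mid\widehat z)=p(z'\mid z)\,|\det D_{s+1}|.$$
Differentiating the logarithm first in $\widehat z$ and then in $\widehat z'$ yields $\widehat M_s=D_{s+1}^\top M_sD_s$. Since every $D_s$ is invertible,
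$$\widehat W_v(h_t(z))=D_t^\top W_v(z)\qquad\text{for all }v\in\mathcal V.\tag{1}$$

Suppose all views in $F$ are excited at $z$. For $v\in F$ and $i\in S_v$, Eq. (1) shows that row $i$ of $D_t$ is supported in $\widehat S_v$. Because $\det D_t\ne0$, some permutation $\sigma$ has $(D_t)_{i,\sigma(i)}\ne0$ for all $i$. Hence $\sigma(S_v)\subseteq\widehat S_v$ for every $v\in F$.

Applied to single views, this gives $|S_v|\le|\widehat S_v|$ for all $v$. The sparsity bound forces equality. Thus $\sigma(S_v)=\widehat S_v$ for all $v\in F$, and the $F$-margins agree. ∎

By Eq. (1) and the equality of dimensions, an admissible model also has the same co-excited sets as $\mathcal G$.

### A.2 Proof of Theorem 3.2

**The true model.** Write $\Delta=\{F_1,\dots,F_m\}$ and $z=(c,y)\in\mathbb R\times\mathbb R^n$, where $c$ is latent $0$. For $v\in U$, put $A_v=\{i:a_{i,v}=1\}$. Choose a smooth gate $\eta_v:\mathbb R\to[0,1]$ that is positive exactly on
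$$\bigcup_{j:\,v\in F_j}(2j,2j+1).$$
This set is nonempty because $\Delta$ covers $U$. Put $A_0=[n]$ and $\eta_0\equiv1$, and define
$$\theta_v(c,y)=\big(c,\ (\eta_v(c)\sinh y_i)_{i\in A_v}\big),$$
with components indexed by $A_v^+=\{0\}\cup A_v$. The Jacobian of $\theta_v$ is supported on the columns $A_v^+$. On those columns it is triangular, with diagonal entries $1$ and $\eta_v(c)\cosh y_i$. Its row space is therefore $\mathbb R^{n+1}_{A_v^+}$ whenever $\eta_v(c)>0$ or $A_v=\emptyset$.

Let group $k$ observe $\theta_k(Z_s)$, for $k=0,\dots,K$. The resulting map $g$ is an embedding, because $\theta_0$ is a diffeomorphism of $\mathbb R^{n+1}$. Let $Z_1$ be standard Gaussian, and use the transition
$$p(c',y'\mid z)\propto\exp\Big(-\frac{\|y'\|^2}2-\frac{c'^2}2+\sum_{i\in A_{\mathbb C}^+}\theta_{\mathbb C,i}(z)\arctan(c'-i)\Big).\tag{2}$$
This density is smooth, positive, and a product over the new coordinates. Applying its conditional quantile functions to independent noises gives a DGP, and the noises may be taken Gaussian. The parents of $c'$ are $A_{\mathbb C}^+$, and the other coordinates have none. The role table is $a^+$.

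**Parts (i) and (iii).** Only row $0$ of the cross-Hessian is nonzero, and it equals
$$\sum_{i\in A_{\mathbb C}^+}\frac{\nabla\theta_{\mathbb C,i}(z)^\top}{1+(c'-i)^2}.\tag{3}$$
The coefficient functions have distinct complex poles, so they are linearly independent. As $c'$ varies, Eq. (3) therefore spans the row space of $J_{\theta_{\mathbb C}}(z)$. This proves faithfulness and both claims about (HC).

For (HB) we use the following fact.

$(\ast)$ *If all $\beta_i$ are positive, the gradients of $\sum_{i\in A_v^+}\beta_i\theta_{v,i}$ span $\mathbb R^{n+1}_{A_v^+}$ as $z$ varies.*

Indeed, let $u$ be supported on $A_v^+$ and orthogonal to all these gradients. Fix $c$ with $\eta_v(c)>0$. For every $y$,
$$u_0\beta_0+u_0\eta_v'(c)\sum_{i\in A_v}\beta_i\sinh y_i+\eta_v(c)\sum_{i\in A_v}u_i\beta_i\cosh y_i=0.$$
The functions $1,\sinh y_i,\cosh y_i$ are linearly independent, so $u=0$.

Applying $(\ast)$ to Eq. (3) with $c'$ fixed proves (HB). Thus $\mathbb B$ and group $0$ are excited everywhere. Every view in $F_j$ is excited when $c\in(2j,2j+1)$, which proves (i).

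**Part (ii), existence.** Let $\widehat a$ have the required margins, with column supports $\widehat A_v$. For each $j$ there is a permutation $\sigma_j$ of $[n]$ with $\sigma_j(A_v)=\widehat A_v$ for all $v\in F_j$. Choose signs so that $P_je_i=\pm e_{\sigma_j(i)}$ defines a matrix in $SO(n)$. Since $SO(n)$ is connected, there is a smooth map $P:\mathbb R\to SO(n)$ equal to $P_j$ on $[2j,2j+1]$. Define
$$h(c,y)=(c,P(c)y),\qquad\widehat Z_s=h(Z_s),\qquad\widehat g=g\circ h^{-1}.$$
The map $h$ is a diffeomorphism, and the two models produce identical observations.

Consider $\widehat\theta_v=\theta_v\circ h^{-1}$ for $v\in U$. Where $\eta_v(c)=0$, it equals $(c,0)$. Elsewhere $c\in(2j,2j+1)$ for some $j$ with $v\in F_j$, and
$$\widehat\theta_v(c,\widehat y)=\big(c,\ (\pm\eta_v(c)\sinh\widehat y_{\sigma_j(i)})_{i\in A_v}\big).$$
Hence $\widehat\theta_v$ depends on exactly the coordinates $\{0\}\cup\widehat A_v$. The map $\theta_0\circ h^{-1}$ is a diffeomorphism, so it depends on all coordinates.

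Moreover, $\det J_h=1$ and $\|P(c')y'\|=\|y'\|$. The learned transition is therefore Eq. (2) with $\theta_{\mathbb C}$ replaced by $\widehat\theta_{\mathbb C}$. It is again a product density, so it defines a DGP with independent noises. Its only edges run from $\{0\}\cup\widehat A_{\mathbb C}$ to coordinate $0$, and the argument after Eq. (3) shows that it is faithful. Its role table is $\widehat a^+$. Corresponding columns have equal sums because $\Delta$ covers $U$, so the model is admissible.

**Part (ii), converse.** By Theorem 3.1, any admissible table has the same margin as $a^+$ on each $F_j\cup\{0,\mathbb B\}$. Its group-$0$ column is therefore all ones. It has exactly one row with $\mathbb B=1$, and that row is all ones. Removing this row and these two columns leaves a table with the same $F_j$-margins as $a$. ∎

**Remark A.1 (Row-wise span conditions).** In both models, multiply each observed group by the invertible matrix $I+\mathbf 1\mathbf 1^\top$. Roles and excitation are unchanged. By $(\ast)$, each row of the true Jacobian in group $k$ now has support $A_k^+$ and spans its support subspace as $z$ varies. The corresponding learned row has at most $|A_k^+|$ entries that are not identically zero. If the group columns of $a^+$ and $\widehat a^+$ differ under every row permutation, the two Jacobian supports differ under every column permutation.

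### A.3 Proof of Theorem 3.3

We use a known support bound (Frankl & Pach, 1983; Kahle, 2008, Theorem 5). Suppose a nonzero function on a Boolean cube sums to zero on every subcube obtained by fixing at most $r$ coordinates. Then it is positive at no fewer than $2^r$ points.

For completeness, the case $r=0$ is immediate. For $r\ge1$, the support contains two points, so we may choose a coordinate on which they differ. Both restrictions along this coordinate are nonzero and satisfy the hypothesis for $r-1$. Induction gives the bound.

Apply this to the number of true rows with a given pattern minus the number of learned rows with that pattern. Theorem 3.1 supplies the vanishing sums. Positive values occur only at true roles, of which there are fewer than $2^r$. The function is therefore zero, and $\mathrm{Joint}=1$.

For the examples, take the even-weight and the odd-weight vectors of $\{0,1\}^{r+1}$. Deleting any one coordinate maps either list bijectively onto $\{0,1\}^r$. Apply Theorem 3.2, with $\Delta$ consisting of all sets of size at most $r$, in one of two ways.

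For (a), use the $r+1$ coordinates as groups and set the $\mathbb C$ column to zero. Then (HB) and (HC) hold by part (iii).

For (b), use $r$ coordinates as groups and the last as $\mathbb C$. Then (HA) holds by part (i). Among the latents with $\mathbb B=0$, each group pattern occurs once in each model, with opposite values of $\mathbb C$.

In both cases the only common role is that of latent $0$. ∎

### A.4 Proof of Lemma 3.5

Let $\gamma$ be the largest average correlation over permutations. Equality of margins means that every polynomial of degree at most $r$ has the same sum over the two lists.

Let $\Lambda_v=\operatorname{diag}(x_{1,v},\dots,x_{N,v})$, and define $\widehat\Lambda_v$ likewise. For positive semidefinite $N\times N$ matrices $A,B$, set
$$\Phi(B)=\frac1L\sum_v\Lambda_vB\Lambda_v,\qquad[A,B]=\operatorname{tr}\big(A\,\Phi(B)\big).$$
This form is symmetric. It is monotone in each argument for the semidefinite order, because $\Phi$ preserves positive semidefiniteness.

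**Step 1: couplings from common moments.** Let $\psi$ be a vector-valued function on the cube such that the entries of $\psi\psi^\top$ agree there with polynomials of degree at most $r-1$. Let $\Psi$ and $\widehat\Psi$ have columns $\psi(x_i)/\sqrt N$ and $\psi(\widehat x_i)/\sqrt N$. Then
$$\rho:=\Psi\Psi^\top=\widehat\Psi\widehat\Psi^\top,\qquad\Psi\Lambda_v\Psi^\top=\widehat\Psi\widehat\Lambda_v\widehat\Psi^\top.\tag{4}$$
Taking inverses on the range of $\rho$, define
$$\Gamma=\Psi^\top\Psi,\qquad V=\Psi^\top\rho^{-1/2}\widehat\Psi,\qquad\pi_{il}=V_{il}^2.$$
By Eq. (4), $VV^\top=\Psi^\top\Psi$ and $V^\top V=\widehat\Psi^\top\widehat\Psi$. The row and column sums of $\pi$ are thus $\|\psi(x_i)\|^2/N$ and $\|\psi(\widehat x_l)\|^2/N$.

The singular value decomposition gives $\Psi^\top\rho^{-1/2}\Psi=\sqrt\Gamma$. The second identity in Eq. (4) then gives $V\widehat\Lambda_vV^\top=\sqrt\Gamma\Lambda_v\sqrt\Gamma$. Therefore
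$$\sum_{i,l}\pi_{il}\langle x_i,\widehat x_l\rangle=\frac1L\sum_v\operatorname{tr}\big(\Lambda_vV\widehat\Lambda_vV^\top\big)=[\sqrt\Gamma,\sqrt\Gamma].\tag{5}$$
If $\|\psi\|\equiv1$, then $N\pi$ is doubly stochastic. By the Birkhoff–von Neumann theorem, Eq. (5) is then at most $\gamma$.

**Step 2: two choices of features.** Let $\psi_j(x)=L^{-j/2}x^{\otimes j}$, a unit vector. Its Gram matrix is $(\Gamma_j)_{il}=\langle x_i,x_l\rangle^j/N$. Each $\Gamma_j$ has trace one, $\Gamma_0$ has rank one, and $\Gamma_{j+1}=\Phi(\Gamma_j)$. Put
$$\alpha_j=[\sqrt{\Gamma_j},\sqrt{\Gamma_{j+1}}]\ge0.$$
We claim that
$$2\gamma\ge\alpha_j\ \text{ if }2j+3\le r,\qquad 2\gamma\ge\alpha_j^2\ \text{ if }2j+2\le r.\tag{6}$$

For the first inequality, take $\psi=(\psi_j,\psi_{j+1})/\sqrt2$, so that $\Gamma=(\Gamma_j+\Gamma_{j+1})/2$. The matrix square root is operator monotone, so $\sqrt{2\Gamma}$ dominates both $\sqrt{\Gamma_j}$ and $\sqrt{\Gamma_{j+1}}$. Eq. (5) gives $2\gamma\ge\alpha_j$.

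For the second, fix a coordinate $u$ and take $\psi^\pm(x)=\mathbf 1\{x_u=\pm1\}\psi_j(x)$. On the cube,
$$\psi^\pm(\psi^\pm)^\top=\tfrac12(1\pm x_u)\,\psi_j\psi_j^\top,$$
which has degree at most $2j+1\le r-1$. Step 1 gives matrices $\pi^\pm$ and $\Gamma^\pm$, and $N(\pi^++\pi^-)$ is doubly stochastic. The matrices $\Gamma^\pm$ occupy disjoint diagonal blocks, which $\Phi$ preserves. Adding the two instances of Eq. (5) therefore gives
$$\gamma\ge[\sqrt\Gamma,\sqrt\Gamma],\qquad\Gamma=\Gamma^++\Gamma^-=\tfrac12(\Gamma_j+\Lambda_u\Gamma_j\Lambda_u).$$
Operator monotonicity yields $2\gamma\ge[\Lambda_u\sqrt{\Gamma_j}\Lambda_u,\sqrt{\Gamma_j}]$. Averaging over $u$, we obtain
$$2\gamma\ge\big\|\Phi(\sqrt{\Gamma_j})\big\|_F^2\ge\alpha_j^2.$$
The last step is Cauchy–Schwarz, since $\|\sqrt{\Gamma_{j+1}}\|_F=1$. This proves Eq. (6).

**Step 3: an entropy bound.** Write $\operatorname{Ent}(A)=-\operatorname{tr}(A\log A)$. Let $A,B$ be positive semidefinite with trace one, with the range of $A$ inside that of $B$. Let $(p_i,e_i)$ and $(q_l,f_l)$ be their eigenvalues and orthonormal eigenvectors. The weights $w_{il}=p_i(e_i^\top f_l)^2$ sum to one, and $w_{il}>0$ implies $q_l>0$. Jensen's inequality over the positive weights gives
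$$2\log\operatorname{tr}(\sqrt A\sqrt B)=2\log\sum w_{il}\sqrt{q_l/p_i}\ge\operatorname{Ent}(A)+\operatorname{tr}(A\log B).$$

Apply this with $A=\Lambda_v\Gamma_j\Lambda_v$ and $B=\Gamma_{j+1}$. The range condition holds because $B$ is the average of these matrices $A$, and each $A$ has the entropy of $\Gamma_j$. Averaging over $v$ and using concavity of the logarithm gives
$$2\log\alpha_j\ge\operatorname{Ent}(\Gamma_j)-\operatorname{Ent}(\Gamma_{j+1}).$$
Since $\operatorname{Ent}(\Gamma_0)=0$ and $\operatorname{Ent}(\Gamma_m)\le\log N$, for every $m\ge1$ we have
$$\prod_{j=0}^{m-1}\alpha_j^2\ge\frac1N.\tag{7}$$

**Step 4: conclusion.** If $r=2m+1$, the first inequality in Eq. (6) bounds every factor of Eq. (7) by $(2\gamma)^2$. If $r=2m$, it does so for $j\le m-2$, and the second inequality bounds the last factor by $2\gamma$. In both cases $(2\gamma)^{r-1}\ge1/N$. ∎

### A.5 Proof of Theorem 3.4

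Write the role tables with entries $\pm1$. Two rows with correlation $\varepsilon$ agree in a fraction $(1+\varepsilon)/2$ of their entries. The lower bound thus follows from Theorem 3.1 and Lemma 3.5.

For the upper bounds, we construct two $n\times K$ sign tables with $n<N$ and equal margins up to order $r$, such that every row of one has correlation at most $\varepsilon$ with every row of the other. Use their columns as groups in Theorem 3.2, with a zero $\mathbb C$ column and with $\Delta$ consisting of all sets of size at most $r$. The true model is then $r$-wise co-excited and satisfies (HB) and (HC). There are three added columns, and at most two matched pairs involve an added row. Hence
$$H_r(N)\le\frac{1+\varepsilon}2+\frac3K+\frac2n.\tag{8}$$
In each construction below $K,n\ge1/\varepsilon$, so this is $1/2+O(\varepsilon)$. To check equality of margins, it suffices to compare the sums of multilinear monomials of degree at most $r$.

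**Two facts about finite fields.** Let $Q$ be a power of two, and let $\chi(s)=(-1)^{\operatorname{Tr}s}$ be the canonical additive character of $\mathbb F_Q$. Weil's bound (Lidl & Niederreiter, 1997, Theorem 5.38) states that every polynomial $f$ of odd degree $\delta$ satisfies
$$\Big|\sum_s\chi(f(s))\Big|\le(\delta-1)\sqrt Q.$$

For $u\in\mathbb F_Q^k$, put $f_u(s)=\sum_{j=1}^ku_js^{2j-1}$. If $\ell\le2k$ and some nonzero element occurs an odd number of times among $s_1,\dots,s_\ell$, then
$$\sum_u\chi\big(f_u(s_1)+\dots+f_u(s_\ell)\big)=0.\tag{9}$$
To see this, let $E$ be the set of nonzero elements of odd multiplicity, and let $p_j=\sum_{s\in E}s^j$. The sum vanishes unless $p_1=p_3=\dots=p_{2k-1}=0$. Since $p_{2j}=p_j^2$, that would force $p_1=\dots=p_{2k}=0$. The Vandermonde determinant rules this out, as $1\le|E|\le2k$.

For the first upper bound we may assume $N^{1/(r-1)}\ge16r^2$, since otherwise it is trivial for $C\ge8$.

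**Odd order $r=2k+1$.** Take the largest $Q$ with $n=2Q^k<N$, so that $Q\ge N^{1/k}/4$. Index columns by $s\in\mathbb F_Q$ and rows by $(u,b)\in\mathbb F_Q^k\times\{\pm1\}$. Set
$$x_{u,b}(s)=b\,\chi(f_u(s)),\qquad\widehat x_{u,b}(s)=b\,\chi\big(f_u(s)+s^{2k+1}\big).$$
Every nonconstant multilinear monomial of degree at most $r$ sums to zero in both tables. For odd degree this follows by summing over $b$, and for even degree it follows from Eq. (9). Weil's bound allows
$$\varepsilon=2k/\sqrt Q\le4kN^{-1/(r-1)}.$$

**Even order $r=k+1$.** Take the largest $Q$ with $n=Q^k<N$, so that $Q\ge N^{1/k}/2\ge8k^2$. Let $E_\pm=\{s:\chi(s^{2k+1})=\pm1\}$. Index columns by $(s,s')\in E_+\times E_-$ and rows by $u\in\mathbb F_Q^k$. Set
$$x_u(s,s')=\chi\big(f_u(s)+f_u(s')\big),\qquad\widehat x_u=-x_u.$$
Monomials of even degree have equal sums in the two tables. A monomial of odd degree at most $k$ involves at most $2k$ field elements, counted with multiplicity, and an odd number of them lie in $E_-$. Since $0\notin E_-$, its sum is zero in both tables by Eq. (9).

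For two rows, let $\Sigma_\pm=\sum_{s\in E_\pm}\chi(f_{u+u'}(s))$. Weil's bound for $s^{2k+1}+f_{u+u'}(s)$ gives $|\Sigma_+-\Sigma_-|\le2k\sqrt Q$. Taking $u=u'$ shows that
$$K=|E_+||E_-|\ge\frac{Q^2-4k^2Q}4\ge\frac{Q^2}8.$$
For arbitrary $u,u'$ we therefore have
$$\langle x_u,\widehat x_{u'}\rangle=-\frac{\Sigma_+\Sigma_-}K\le\frac{(\Sigma_+-\Sigma_-)^2}{4K}\le\frac{8k^2}Q=:\varepsilon\le16k^2N^{-1/(r-1)}.$$
Together with Eq. (8), the two cases prove the first upper bound.

**A bound uniform in $r$.** Let $d=\lfloor\log_2(N-1)\rfloor$, $n=2^d\ge N/2$ and $\lambda=d/r$. If $\lambda<3$, then $N\le2^{3r}$ and the bound is trivial. Otherwise put $K=\lfloor r2^\lambda/3\rfloor\ge r$. Since
$$\sum_{i\le r}\binom Ki\le(eK/r)^r<2^d,$$
we can greedily choose $s_1,\dots,s_K\in\mathbb F_2^d$ so that any $r$ are linearly independent. The rows $x_u(v)=(-1)^{u\cdot s_v}$, for $u\in\mathbb F_2^d$, then have uniform margins up to order $r$. The same is true of $\widehat x_u(v)=w_vx_u(v)$ for every $w\in\{\pm1\}^K$.

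Fix any collection of at most $n+1$ sign vectors. Choose $w$ uniformly at random, and put $\varepsilon=2\sqrt{d/K}$. By Hoeffding's inequality, the probability that some $\widehat x_u$ has correlation above $\varepsilon$ with one of the fixed vectors is at most $n(n+1)e^{-2d}<1$. Taking the fixed vectors to be the $x_u$ gives the required tables, with
$$\varepsilon=O\big(\sqrt\lambda\,2^{-\lambda/2}\big)=O\big(2^{-\lambda/3}\big)=O\big(N^{-1/(3r)}\big).\qquad∎$$

**Remark A.2 (Arbitrary estimators).** In the last construction the observed law does not depend on $w$, and every $w$ gives an $r$-wise co-excited model with that law. We may therefore take the fixed vectors to be the rows that any given rule outputs from this law, restricted to the $K$ gated groups. No rule can guarantee accuracy above $1/2+O(N^{-1/(3r)})$, even if it is not required to fit a model.

## B Related Work

**Latent identification and observation structure.** The model, the cross-Hessian transformation and the permutation argument in Appendix A.1 are due to Li et al. (2026). Their Appendix B.1 also considers the temporal spans of Definition 2.2, required at every state. They test weakened conditions experimentally and note that those experiments do not establish necessity. Gao and Sick (2026) characterize the remaining ambiguity for partially visible Gaussian latents when it is known which factors each channel measures. Here that incidence structure is the unknown.

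Rotations that preserve a latent distribution are a classical source of nonidentifiability (Hyvärinen & Pajunen, 1999), and Lachapelle et al. (2023) discuss permutations that change across the latent domain. Theorem 3.2 uses both ideas, on a connected domain and without increasing any support size.

**Reconstruction from margins.** The support bound and the parity tables in Appendix A.3 are classical (Frankl & Pach, 1983; Kahle, 2008). Our contribution there is to show that they govern the identifiability of roles. Tate and Grochow (2025) study exact reconstruction of sets of strings from projections without multiplicities. Rigollet and Weed (2018) bound transport distance in terms of moments on the real line. Lemma 3.5 has no dependence on the ambient dimension, and to our knowledge it is new.

**Couplings and extremal constructions.** The coupling in Appendix A.4 adapts the pretty good measurement of Belavkin (1975) and Hausladen and Wootters (1994). The entropy step is a matrix analogue of the inequality between entropy and spectral radius for random walks (Avez, 1976), and its weights are those of Nussbaum and Szkoła (2009).

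The odd-order tables in Appendix A.5 are cosets of dual extended BCH codes, and the uniform bound uses the Gilbert–Varshamov argument. The even-order tables come from the Cayley graphs without short odd cycles of Alon (1994) and Alon and Kahale (1998), who obtain the same exponent for the Lovász theta function. Lemma 3.5 shows that, for fixed $r$, these algebraic examples are optimal up to a constant among all pairs of tables with equal margins.
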